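# Coordinating Inventory Control and Markdown Pricing with Fixed Ordering Cost: The Limits of Symmetric k-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite horizon pricing and inventory model of Chen and Simchi-Levi when the price may never be raised. Their paper asserts that, in this markdown model, the profit-to-go functions remain symmetric $k$-concave and an optimal policy still uses one order-up-to level per period. We show that both assertions fail with three periods, even for deterministic demand, and also for multiplicative demand with stationary data. With fixed costs $k_1,\dots,k_T$, their policy is optimal in period $t$ of every instance if and only if $k_t\ge k_{t+1}+\dots+k_T$. We then determine the worst-case loss of the best policy with one order-up-to level per period, where the level may depend on the previous price. Over instances with time-varying data and a given initial inventory, the supremum of this loss is exactly $\max_{2\le t\le T}(k_{t+1}+\dots+k_T-k_t)^+$. For a constant fixed cost and $T\ge3$, this equals $(T-3)k$. Finally, with long horizons and time-varying costs, the first-period objective can approximate any continuous function on an interval, up to translation.

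## 1 Introduction

Many sellers can lower a price but cannot raise it again. If such a seller also pays a fixed cost for each replenishment, a markdown has two effects. It clears the current stock, and it commits the firm to a higher sales rate, and possibly to more orders, for the rest of the season. This paper asks how much of the theory of joint pricing and inventory control survives that commitment.

When prices move freely, the theory is well developed. Federgruen and Heching [3] treat the case without fixed costs. Thomas [9] proposed combining the $(s,S)$ policy of Scarf [8] with an inventory-dependent price, and Chen and Simchi-Levi [1] proved that this $(s,S,p)$ policy is optimal for additive demand. For general demand they introduced symmetric $k$-concavity. They used it to show that every order in period $t$ raises inventory to one level $S_t$, and that no order is needed above $(s_t+S_t)/2$. Further results for stationary models appear in [2] and [5].

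Section 6 of [1] asserts that this general theorem extends to the markdown model, on the ground that symmetric $k$-convexity extends to functions of several variables. (Our citations follow the April 2002 working paper.) The definition does extend, but the ordering decision does not preserve it. We know of no earlier counterexample or corrected statement. We obtain three results.

1. **The exact range of validity.** The correct concavity constant is the sum of the future fixed costs. The policy of [1] is guaranteed to be optimal exactly when the current fixed cost is at least this sum.
2. **No universal shape.** With deterministic linear demand, time-varying linear costs and a long enough horizon, the first-period objective can take approximately any continuous shape on an interval. Arbitrarily many order-up-to levels may be required.
3. **The exact loss.** For a constant fixed cost $k$, time-varying data and $T\ge3$, the best policy with one order-up-to level per period has worst-case loss $(T-3)k$. For additive demand and $T\ge6$, the worst-case loss is still at least $(T-5)k$.

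Two lines of earlier work are close to ours. Kunreuther and Schrage [6] study deterministic lot sizing with one price for the whole horizon. There, the optimal replenishment cost is concave and piecewise linear in the demand level, and we use this fact in Theorem 3.1. Lu, Song and Yang [7] and Hu, Lu and Song [4] prove worst-case bounds for structured heuristics in models with freely changing prices. Our upper bound shares with [7] the idea of comparing with a convex problem. To reach the exact constant, we switch between the order-up-to levels of the convex problem and of the true problem.

Section 2 sets up the model. Section 3 treats additive demand, and Section 4 proves the sharp results for general demand. Section 5 specializes them to a constant fixed cost, and Section 6 discusses their scope. The longer constructions are in the appendices.

## 2 The Model

There are $T\ge2$ periods. In period $t$ the firm observes its inventory $x_t$ and raises it to $y_t\ge x_t$. It pays $k_t\delta(y_t-x_t)+c_t(y_t-x_t)$, where $k_t,c_t\ge0$, $\delta(0)=0$, and $\delta(u)=1$ for $u>0$.

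The firm also sets a price, or equivalently an expected demand $d_t\in[\underline d_t,\bar d_t]$, and earns expected revenue $R_t(d_t)$. Demand is $\alpha_td_t+\beta_t$. The pairs $(\alpha_t,\beta_t)$ are independent over time, with $E\alpha_t=1$ and $E\beta_t=0$. Demand is *additive* if $\alpha_t=1$ and *multiplicative* if $\beta_t=0$. Shortages are backlogged, so $x_{t+1}=y_t-\alpha_td_t-\beta_t$, and the firm pays $h_t(x_{t+1})$. There is no salvage value. The initial inventory $x_1$ is part of the instance.

As in the dynamic program of [1, Section 6], the markdown constraint is
$$d_1\le d_2\le\dots\le d_T.$$
We take $\bar d_t$ nondecreasing, so the constraint is always feasible. Each of our examples uses the same linear demand curve in all periods, so there the constraint says exactly that prices do not rise.

Let $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $c_{T+1}=0$. Define
$$H_t(x)=h_t(x)+(c_t-c_{t+1})x,\qquad K_t=k_t+\dots+k_T,\qquad K_{T+1}=0,$$
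$$Q_t(y,d)=c_td-R_t(d)+EH_t(y-\alpha_td-\beta_t).$$

**Assumption 1** *Each $R_t$ is continuous and concave, and each $h_t$ is convex. For some integer $\gamma\ge1$, $h_t(x)=O(|x|^\gamma)$ and $\alpha_t,\beta_t$ have finite $\gamma$-th moments. For every $d$, $Q_t(y,d)\to\infty$ as $|y|\to\infty$.*

This follows from Assumptions 1–5 of [1]. All our examples satisfy those assumptions as well.

Substituting $y_t-x_t=x_{t+1}-x_t+\alpha_td_t+\beta_t$ shows that expected profit equals $c_1x_1$ minus
$$E\sum_{t=1}^T\{k_t\delta(y_t-x_t)+Q_t(y_t,d_t)\}.\tag{1}$$
We call (1) the *cost*. Let $r$ denote the previous period's expected demand. The optimal cost satisfies $V_{T+1}=0$ and
$$F_t(y,r)=\min_{\max\{r,\underline d_t\}\le d\le\bar d_t}\{Q_t(y,d)+EV_{t+1}(y-\alpha_td-\beta_t,d)\},\tag{2}$$
$$V_t(x,r)=\min_{y\ge x}\{k_t\delta(y-x)+F_t(y,r)\}.\tag{3}$$
The profit-to-go function of [1] is $c_tx-V_t(x,r)$. In period 1 we set $r=\underline d_1$ and write $F_1(y)$ and $V_1(x)$.

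The function $Q_t$ is jointly convex, so it tends to infinity uniformly in $d$. By induction and dominated convergence, $F_t$ and $V_t$ are continuous, bounded below and of polynomial growth, and $F_t(y,r)\to\infty$ as $|y|\to\infty$. All the minima are therefore attained.

**Definition 2.1** ([1]) *A function $f$ on a convex set is sym-$K$-convex if, for all $u_0,u_1$ and $\lambda\in[0,1]$,*
$$f((1-\lambda)u_0+\lambda u_1)\le(1-\lambda)f(u_0)+\lambda f(u_1)+\max\{\lambda,1-\lambda\}K.$$
*It is sym-$K$-concave if $-f$ is sym-$K$-convex.*

We use one result from [1].

**Lemma 1** ([1, Lemma 5(d)]) *Let $f:\mathbb R\to\mathbb R$ be continuous and sym-$k$-convex, with $f(y)\to\infty$ as $|y|\to\infty$. There are $s\le S$ such that $S$ minimizes $f$, $f(y)>f(S)+k$ for $y<s$, and $f(y)\le f(z)+k$ whenever $(s+S)/2\le y\le z$.*

The resulting rule orders up to $S$ when $x<s$ or when $x$ lies in a set $A\subseteq[s,(s+S)/2]$, and otherwise does not order. We call it an $(s,S,A,p)$ rule, and we let its parameters depend on $t$ and $r$. Our lower bounds hold for a much larger class.

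**Definition 2.2** *A policy is single-target if $y_t\in\{x_t,S_t\}$ for every $t$, where $S_1$ is a constant and, for $t\ge2$, $S_t$ is determined before the demand of period $t-1$ is observed. The loss of an instance is the infimum of the costs of single-target policies minus the optimal cost.*

Thus $S_t$ may depend on all earlier prices and orders. The current price, and the decision whether to order, may depend on the entire history. Randomization does not lower the infimum, since we can condition on the random seed.

## 3 Additive Demand Functions

In this section $k_t=k>0$. Without the markdown constraint, an $(s,S,p)$ policy is optimal [1, Theorem 3.1]. With the constraint, even the weaker conclusions of [1, Theorem 4.1] fail.

**Proposition 1** *There is a three-period instance with deterministic demand in which neither $F_1$ nor $V_1$ is sym-$k$-convex, and two inventory levels have different, uniquely optimal order-up-to levels.*

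**Proof.** Let $k=10$, let the price be $20-d$ for $d\in[0,1]$, and let $(c_1,c_2,c_3)=(0,20,20)$. Let
$$h_1(x)=1020x^++980x^-,\qquad h_2(x)=1000|x|,\qquad h_3(x)=980x^++1020x^-.$$
Then $H_t(x)=1000|x|$, and $F_1(y)$ is the minimum of
$$d_1^2+d_2^2+d_3^2-20d_1+1000W+10N.$$
Here $W=|x_2|+|x_3|+|x_4|$, and $N$ is the number of orders in periods 2 and 3.

Suppose there is no order in some period $t\in\{2,3\}$. Then $d_1\le d_t=x_t-x_{t+1}\le W$, so $|y|=|x_2+d_1|\le2W$. The cost is at least $980W\ge490|y|$.

Suppose $N=2$. Then the cost is at least $20-20d_1+3d_1^2+1000|y-d_1|$. This is at least 3, with equality only if $y=d_1=1$. For $y=0.2$ it is at least $16.12$.

The plans with $d_t=y$ and $W=0$ now give
$$F_1(0)=0,\qquad F_1(0.2)=16.12,\qquad F_1(1)=3.$$
Moreover, $F_1(y)>0$ for $y\ne0$, and $F_1(-1)\ge490$. So the unique optimal decision at $x=-1$ is to order up to 0, and at $x=0.2$ it is to order up to 1.

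It follows that $V_1(0)=0$, $V_1(0.2)=13$ and $V_1(1)=3$. Sym-$k$-convexity would bound both $F_1(0.2)$ and $V_1(0.2)$ by $0.2\cdot3+0.8\cdot10=8.6$. ∎

In this example, a small stock forces a markdown, and the markdown forces two later orders. Once those orders are unavoidable, it pays to sell at the full rate. With more periods, the same mechanism produces any shape.

**Theorem 3.1** *Let $\varphi:[0,1]\to\mathbb R$ be continuous, and let $k,\xi>0$. There are numbers $L\ge1$ and $C$, and an instance with fixed cost $k$, such that*
$$|F_1(L+z)-C-\varphi(z)|\le\xi\quad(0\le z\le1),\qquad F_1(y)\ge C+\varphi(1)-\xi\quad(y\ge L+1).$$
*The instance has deterministic positive demand, one linear demand curve, and time-varying linear purchase, holding and backlog costs. Its horizon depends on $\varphi$, $k$ and $\xi$.*

**Proof.** By uniform approximation we may assume that $\varphi$ is a polynomial. Choose $M>0$ so that $\psi(z)=\varphi(z)-Mz^2$ has $\psi''<0$ on $[0,1]$. Put $b=\psi'(0)-\psi'(1)$.

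For large $L$, let $n=\lfloor bL/k\rfloor$. For $j=1,\dots,n$, define $z_j\in(0,1]$ by $\psi'(0)-\psi'(z_j)=jk/L$, and let $g_j=k/(L+z_j)$. Set
$$\rho=2ML+\sum_jg_j-\psi'(0),\qquad \Phi(y)=My^2-\rho y+\sum_j\big(k+\min\{k,g_jy\}\big).$$
Except at the points $z_j$,
$$\Phi'(L+z)-\varphi'(z)=\psi'(0)-\psi'(z)-\sum_{j:\,z_j<z}g_j.$$
The last sum has $\lfloor(\psi'(0)-\psi'(z))L/k\rfloor$ terms, each within $k/L^2$ of $k/L$. The right side is therefore at most $(k+b)/L$ in absolute value. Let $C=\Phi(L)-\varphi(0)$, and fix $L$ so large that $|\Phi(L+z)-C-\varphi(z)|\le\xi/2$ on $[0,1]$.

We now build an instance in which $F_1$ is close to $\Phi$. Let $T=2n+1$, and let the price be $P-(M/T)d$ for $d\in[L,L+1]$. Let $c_1=P-\rho$ and $c_t=P$ for $t\ge2$, with $P$ large enough that prices and purchase costs are positive. Define $h_t$ through
$$H_t(x)=\Lambda|x|\quad(t\text{ odd}),\qquad H_{2j}(x)=g_jx^++\Lambda x^-.$$
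For large $\Lambda$, every holding rate is positive and every backlog rate exceeds $c_t$. Apart from fixed costs, a plan costs
$$-\rho d_1+\frac MT\sum_td_t^2+\sum_tH_t(x_{t+1}).$$

For $y\in[L,L+1]$, take $d_t=y$ throughout. Serve each pair of periods $2j,2j+1$ with one order or with two, whichever is cheaper. This gives $F_1(y)\le\Phi(y)$.

For the reverse bound, let $y\ge L$ and $\hat y=\min\{y,L+1\}$, and consider a plan of cost at most $\Phi(\hat y)$. Put
$$W=\sum_{t\text{ odd}}|x_{t+1}|+\sum_{t\text{ even}}x_{t+1}^-.$$
Then $W=O(1/\Lambda)$ uniformly in $y$, and $|d_1-\hat y|\le W$. Take $\Lambda$ so large that $W<L$.

The plan orders in each period $2j$, since otherwise $d_{2j}=x_{2j}-x_{2j+1}\le W$. If it does not order in period $2j+1$, then $x_{2j+1}\ge d_1-W$. Since $d_t\ge d_1>0$, its cost is at least
$$\Phi(d_1)-W\sum_jg_j\ge\Phi(\hat y)-O(1/\Lambda).$$
A large enough $\Lambda$ makes this error at most $\xi/2$. ∎

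**Corollary 1** *For every $N$ there is an instance of this kind in which every optimal first-period rule uses at least $N$ order-up-to levels.*

**Proof.** Let $\xi=k/4$. Let $\varphi$ interpolate linearly between the valleys $\varphi(i/N)=ik$, for $0\le i\le N$, and the peaks $\varphi((i-\frac12)/N)=(N+2)k$, for $1\le i\le N$. At peak $i$, ordering up to valley $i$ is strictly better than not ordering. For $i<N$, it is also strictly better than ordering to peak $i+1$ or beyond. Hence the $N$ peaks have distinct optimal targets. ∎

The additional order-up-to levels can be worth almost one fixed cost per period.

**Proposition 2** *For $T\ge6$, the supremum of the loss over instances with additive demand and time-varying data is at least $(T-5)k$. This holds even if only the first period's demand is random.*

Appendix A contains the construction.

## 4 General Demand Functions

We now allow arbitrary fixed costs $k_t\ge0$. We first identify the concavity property that does hold.

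**Lemma 2** *Jointly in their two arguments, $F_t$ is sym-$K_{t+1}$-convex and $V_t$ is sym-$K_t$-convex.*

**Proof.** We use backward induction from $V_{T+1}=0$. Suppose $V_{t+1}$ is sym-$K_{t+1}$-convex.

Take two points $(y,r)$ and their minimizers in (2). The convex combination of the minimizers is feasible at the convex combination of the points. The function $Q_t$ is convex, and for each realization the next state is affine in $(y,d)$. Hence $F_t$ is sym-$K_{t+1}$-convex.

Next take two states and their minimizers in (3), with order indicators $\delta_0$ and $\delta_1$. The combined decision is feasible, and its order indicator is at most
$$\max\{\delta_0,\delta_1\}\le(1-\lambda)\delta_0+\lambda\delta_1+\max\{\lambda,1-\lambda\}.$$
Hence $V_t$ is sym-$(K_{t+1}+k_t)$-convex. ∎

In the one-dimensional model of [1], the ordering step does not increase the constant, because all states that order share one target. Here, states with different previous prices need not share a target. The next lemma, proved in Appendix B, will show that the constants really do accumulate.

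**Lemma 3** *Let $\rho\ge0$, $0<\varepsilon<1$ and $\Lambda>2\rho+2$. For each $a\in\{1,3/2\}$ there is an instance with one linear demand curve and linear holding and backlog costs such that $F_1(0)=0$, $F_1(a)\le K_2-\rho+T\varepsilon$, and*
$$F_1(y)\ge\min\Big\{K_2-\rho\min\{y/a,1\},\ \tfrac14(\Lambda-2\rho)|y|\Big\}\quad\text{for all }y.\tag{4}$$
*For $a=1$, demand is deterministic. For $a=3/2$, demand is multiplicative and all data other than the given $k_t$ are stationary.*

**Theorem 4.1** *Fix $k_1,\dots,k_T\ge0$.*

*(a) If $k_t\ge K_{t+1}$, then in every instance an $(s,S,A,p)$ rule is optimal in period $t$, for every $r$.*

*(b) If $k_1<K_2$, there is an instance with two initial inventory levels at which ordering is strictly optimal and which have no optimal target in common.*

*(c) If $0\le K<K_2$, there is an instance in which neither $F_1$ nor $V_1$ is sym-$K$-convex, even as a function of inventory alone.*

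*The instances in (b) and (c) can be of either kind in Lemma 3.*

**Proof.** Part (a) follows from Lemmas 1 and 2, since $F_t(\cdot,r)$ is sym-$k_t$-convex.

For (b), choose $\rho\in(k_1,K_2)$. Then choose $z,\varepsilon\in(0,1)$ with $\rho(1-z)>k_1+T\varepsilon$, and take $\Lambda$ so large that $(\Lambda-2\rho)z/4\ge K_2$.

By (4), zero is the unique minimizer of $F_1$, and $F_1(-1)\ge K_2>k_1$. So at $x=-1$ the only optimal decision is to order up to 0. On the other hand,
$$F_1(az)\ge K_2-\rho z>k_1+F_1(a).$$
So at $x=az$ every optimal decision is an order, necessarily to a positive level.

For (c), take $\rho=0$, $T\varepsilon<K_2-K$ and $\Lambda>8K_2+2$. By (4), $F_1\ge0$ everywhere and $F_1\ge K_2$ on $[a/2,\infty)$. Thus both $f=F_1$ and $f=V_1$ satisfy
$$f(0)=0,\qquad f(a/2)\ge K_2,\qquad f(a)\le K_2+T\varepsilon.$$
Sym-$K$-convexity would give $2K_2\le K_2+T\varepsilon+K$, a contradiction. ∎

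Parts (b) and (c) apply to any period $t$: start the instance in period $t$, and precede it with periods of zero demand. The condition in (a) is therefore necessary and sufficient.

We turn to the cost of using a single target. Define
$$\Delta_t=\max_{t\le\tau\le T}(K_{\tau+1}-k_\tau)^+,\qquad\Delta_{T+1}=0.$$
Let $F_t^0$ and $V_t^0$ be the functions (2) and (3) when all fixed costs are zero. They are convex by Lemma 2, and $F_t^0\le F_t$.

The policy in the next lemma maintains two guarantees at once. One is relative to the true problem, and the other is relative to the problem without fixed costs.

**Lemma 4** *There is a policy with one target $S_t(r)$ for each period $t$ and previous expected demand $r$ whose cost-to-go $J_t$ satisfies, at every state,*
$$J_t\le V_t^0+K_t\qquad\text{and}\qquad J_t\le V_t+\Delta_t.\tag{5}$$

**Proof.** The claim is trivial for $T+1$. Assume it for $t+1$, fix $r$, and write $F=F_t(\cdot,r)$ and $F^0=F_t^0(\cdot,r)$. Let
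$$\Gamma(y)=\min\{F^0(y)+K_{t+1},\ F(y)+\Delta_{t+1}\}.$$
At post-order inventory $y$, use the optimal price of whichever problem attains this minimum. By the induction hypothesis, the cost from that point on is at most $\Gamma(y)$.

Put $\theta=K_{t+1}-\Delta_t$, so that $\theta\le k_t$. Choose the target as
$$S=\begin{cases}\text{the smallest minimizer of }F^0,&\text{if }\min F\ge\min F^0+\theta,\\ \text{the smallest minimizer of }F,&\text{otherwise.}\end{cases}$$
Order up to $S$ exactly when $x<S$ and $k_t+\Gamma(S)<\Gamma(x)$. These choices are measurable, by the continuity noted in Section 2. Writing $J=J_t(\cdot,r)$, we have $J(x)\le\Gamma(x)$ for all $x$, and $J(x)\le k_t+\Gamma(S)$ for $x<S$.

In particular, $J(x)\le F(x)+\Delta_t$. To prove (5), it therefore suffices to show that for every $y\ge x$,
$$\text{(i) }J(x)\le F^0(y)+K_t,\qquad\text{(ii) }J(x)\le F(y)+k_t+\Delta_t.$$

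*Case 1: $\min F\ge\min F^0+\theta$ and $x<S$.* Here $J(x)\le\min F^0+K_t$, which gives (i). This bound is at most $\min F-\theta+K_t=\min F+k_t+\Delta_t$, which gives (ii).

*Case 2: $\min F\ge\min F^0+\theta$ and $x\ge S$.* By convexity, $F^0(x)\le F^0(y)\le F(y)$. Both claims follow from $J(x)\le F^0(x)+K_{t+1}$ and $K_{t+1}\le k_t+\Delta_t$.

*Case 3: $\min F<\min F^0+\theta$ and $x<S$.* Here $J(x)\le k_t+\min F+\Delta_t$, which gives (ii). This bound is at most $k_t+\min F^0+\theta+\Delta_t=\min F^0+K_t$, which gives (i).

*Case 4: $\min F<\min F^0+\theta$ and $x\ge S$.* Since $S\le x\le y$ and $F^0(S)\le F(S)=\min F$, convexity gives
$$F^0(x)\le\max\{\min F,\ F^0(y)\}\le\min\{F^0(y)+k_t,\ F(y)\}.$$
Both claims again follow from $J(x)\le F^0(x)+K_{t+1}$ and $K_{t+1}\le k_t+\Delta_t$. ∎

The matching lower bound is proved in Appendix C.

**Lemma 5** *Let $2\le m<T$, $K_{m+1}>k_m$ and $\xi>0$. There is an instance with nonnegative multiplicative demand, one linear demand curve and zero variable ordering costs whose loss is at least $K_{m+1}-k_m-\xi$.*

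**Theorem 4.2** *For every $T\ge2$ and all $k_1,\dots,k_T\ge0$, the supremum of the loss over all instances satisfying Assumption 1 is*
$$\Delta_2=\max_{2\le t\le T}(k_{t+1}+\dots+k_T-k_t)^+.$$

**Proof.** Since $x_1$ is given, a single-target policy can make the optimal first-period decisions. If it then follows Lemma 4, it costs at most $V_1(x_1)+\Delta_2$. If $\Delta_2>0$, apply Lemma 5 to an index $m$ that attains the maximum. If $\Delta_2=0$, the lower bound is trivial. ∎

## 5 Special Case: Constant Fixed Cost

We now return to the setting of [1].

**Corollary 2** *Let $k_t=k>0$ and $T\ge3$.*

*(a) An $(s,S,A,p)$ rule is always optimal in the last two periods. In each earlier period it fails to be optimal in some instance.*

*(b) For each $0\le K<(T-1)k$, some instance with stationary data has a first-period profit-to-go function that is not sym-$K$-concave. Some instance with stationary data also has no optimal first-period $(s,S,A,p)$ rule.*

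*(c) The supremum of the loss is $(T-3)k$. For additive demand and $T\ge6$, it lies between $(T-5)k$ and $(T-3)k$.*

**Proof.** Put $K_{t+1}=(T-t)k$ in Theorems 4.1 and 4.2, and use Proposition 2. ∎

For comparison, a firm that acts optimally in period 1 and then ignores fixed costs loses at most $(T-1)k$. The best single-target policy improves on this worst-case guarantee by only $2k$, whatever the horizon. Without the markdown constraint, its loss is zero [1, Theorem 4.1].

## 6 Concluding Remarks

With freely changing prices, the results of [1] hold whenever $k_t\ge k_{t+1}$. Under markdowns, the condition becomes $k_t\ge k_{t+1}+\dots+k_T$. The largest violation of this condition after the first period is exactly the worst-case loss.

Three questions remain open.

- **Stationary data.** Our stationary counterexample uses the absence of salvage value, and its data depend on the horizon. The instances that approach the worst-case loss are nonstationary. We have not determined the worst-case loss for stationary data.
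- **Additive demand.** Corollary 2(c) gives the exact loss per period in the limit, but leaves a gap of $2k$ in the total.
- **Several targets.** By Corollary 1, no fixed number of targets describes an optimal rule in every instance. We do not know the worst-case loss with two or more targets per period.

## 7 Appendix A

**Proof of Proposition 2.** Fix $\pi,\eta,\varepsilon\in(0,1/2)$. Let $\mu=Tk/\pi$, $\Lambda\ge\max\{\mu,1\}$ and $\ell_t=2(T-t)$.

*The instance.* The price is $2\Lambda-\varepsilon d$. We require $d_1=1$, $d_2,d_3\in[1,2]$, and $d_t\in[1,3]$ for $t\ge4$. First-period demand is *high*, equal to $3-2\pi$, with probability $\pi$. Otherwise it is *low*, equal to $1-2\pi$. Later demands are deterministic.

Let $x_1=\ell_1-\eta+1-2\pi$. If $q$ is ordered in period 1, then $x_2=\ell_1-\eta+q$ after low demand and $x_2=\ell_2-\eta+q$ after high demand.

Let $c_2=\Lambda+\mu$, $c_3=3\Lambda$, and $c_t=2\Lambda$ in the other periods. Let
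$$H_t(x)=6\Lambda\operatorname{dist}(x,I_t)+\text{constant},$$
where $I_1=\{0\}$, $I_3=[\ell_3,\ell_3+1]$, and $I_t=\{\ell_t\}$ otherwise. The resulting $h_t$ are convex, and their outer slopes have magnitude at least $4\Lambda>c_t$. Choose the constants so that $h_t\ge0$. These functions need not be minimized at zero, which the assumptions of [1] allow.

Put
$$W=q+(d_3-d_2)+\sum_{t\ge2}\operatorname{dist}(x_{t+1},I_t).$$
After a policy-independent constant is removed, the cost $Z$ satisfies
$$Z\ge E\{\mu d_2+\Lambda W+k\cdot(\text{number of orders})\}.\tag{6}$$
When $W\equiv0$, the two sides differ by at most $9T\varepsilon$.

*A good policy.* Take $q=0$. After low demand, order up to $\ell_1$, set $d_t=2$ for all $t\ge2$, and never order again. After high demand, order up to $\ell_2+1$, set $d_2=d_3=1$ and $d_t=3$ for $t\ge4$, and order one unit in each period $t\ge5$. Then $W\equiv0$, so
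$$Z\le\mu(2-\pi)+k+\pi Tk+9T\varepsilon.$$

*Single-target policies.* Let $U=\mu(2-\pi)+(T-4)k$. We claim that every single-target policy has $Z\ge U-2\mu\eta-\pi Tk$. We may assume $Z\le U$. For large $\Lambda$, (6) then forces $W<\eta/3$ in both scenarios.

If $y_2\ge\ell_1-\eta$, then $d_2=y_2-x_3\ge2-2\eta$. This always holds after low demand. After high demand, $y_2=x_3+d_2\ge\ell_2+1-W>x_2$, so the policy orders and $y_2=S_2$.

Suppose the policy also orders in period 2 after low demand. Then $S_2>\ell_1-\eta$, so $d_2\ge2-2\eta$ in both scenarios. Hence $Z\ge\mu(2-2\eta)\ge U-2\mu\eta$.

Suppose it does not. After low demand we then have $d_3\le2-\eta+W$. Also $d_3+d_4\ge x_3-x_5\ge4-W$, so
$$d_4\ge2+\eta-2W>2+W.$$
A period $t\ge5$ without an order would have $d_t=x_t-x_{t+1}\le2+W<d_4$, which violates the markdown constraint. So at least $T-4$ orders follow low demand, and (6) gives the claim.

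The loss is therefore at least $(T-5)k-2\mu\eta-2\pi Tk-9T\varepsilon$. Choose $\pi$ small, then $\eta$ and $\varepsilon$ small, and finally $\Lambda$ large. ∎

## 8 Appendix B

**Proof of Lemma 3.** In both instances the price is $P-\varepsilon d$ for $d\in[0,1]$. We arrange that
$$Q_t(y,d)\ge w_td+\varepsilon d^2+\Lambda|y-ad|,\quad\text{with equality when }y=ad.\tag{7}$$

*Deterministic demand, $a=1$.* Let $P=\rho+1$, $c_1=1$, and $c_t=P$ for $t\ge2$. Let $h_t(x)=\Lambda|x|-(c_t-c_{t+1})x$. Then (7) holds with $w_1=-\rho$ and $w_t=0$ for $t\ge2$.

*Stationary data, $a=3/2$.* Let $\alpha_t$ equal $1/2$ or $3/2$ with equal probability, and let
$$c_t=c=2(T-1)\rho,\qquad P=c+\Lambda/2+\rho,\qquad h_t(x)=\Lambda x^++(3\Lambda+2c)x^-.$$
At $y=3d/2$, the convex function $y\mapsto EH_t(y-\alpha_td)$ has right slope at least $\Lambda$ and left slope at most $-\Lambda$. Its value there is $\Lambda d/2$ for $t<T$ and $(\Lambda+c)d/2$ for $t=T$. So (7) holds with $w_t=-\rho$ for $t<T$ and $w_T=(T-2)\rho$.

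In both instances, the markdown constraint gives $\sum_tw_td_t\ge-\rho d_1$, with equality when $d_t$ is constant. The plan $y_t=d_t=0$ gives $F_1(0)\le0$. The plan $y_t=a$, $d_t=1$ gives $F_1(a)\le K_2-\rho+T\varepsilon$.

For the lower bound, take any policy with $y_1=y$. Put $e_t=y_t-ad_t$ and $W=\sum_t|e_t|$. By (7), the cost is at least the expectation of
$$X=-\rho d_1+\Lambda W+\sum_{t\ge2}k_t\delta(y_t-x_t).$$

On a sample path with an order in every period $t\ge2$, use $d_1\le\min\{y/a,1\}+|e_1|$. This gives $X\ge K_2-\rho\min\{y/a,1\}$.

On a path with no order in some period $t\ge2$,
$$W\ge e_{t-1}-e_t=\alpha_{t-1}d_{t-1}+a(d_t-d_{t-1})\ge d_1/2.$$
Hence $|y|\le ad_1+|e_1|\le4W$, and $X\ge(\Lambda-2\rho)W\ge(\Lambda-2\rho)|y|/4$.

This proves (4), which also gives $F_1(0)\ge0$. ∎

## 9 Appendix C

**Proof of Lemma 5.** In the instance below, a rare scenario requires a low target in period $m$. The common scenario needs a small order to a higher target. Without that order, it must order in every remaining period.

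Write $K=K_{m+1}$. Fix $N\ge2T$ and $\eta,\varepsilon\in(0,1/2)$, and put
$$a_t=N+T-t,\qquad\pi=1/a_{m-1},\qquad\mu=2K/\pi.$$

*The instance.* Let $\alpha_t=a_t$ with probability $1/a_t$, and $\alpha_t=0$ otherwise. Let $\beta_t=c_t=0$ and $x_1=N-\eta$. The price is $P-\varepsilon d$, where $P=\Lambda(a_1+1)$ and $\Lambda\ge1$. The price bounds impose
$$d_t=0\ \ (t<m-1),\qquad d_{m-1}=\tfrac12,\qquad d_t\in[\tfrac12,1]\ \ (t\ge m).$$

For $t<m$, let $h_t(x)=\Lambda|x|$. Let $w_m=\mu-\Lambda$, $w_T=\Lambda$, and $w_t=0$ for $m<t<T$. For $t\ge m$, let
$$h_t(x)=\frac{P+w_t}{a_t-1}\,x^++(P+w_t+\Lambda a_t)\,(x+T-t)^-.$$
Since $P+w_t\ge\Lambda a_1$, these functions are convex, nonnegative and zero at the origin.

For $t\ge m$, define
$$y_t^*(d)=N-a_t(1-d)=a_td-(T-t)>0.$$
At $y=y_t^*(d)$, the convex function $y\mapsto Eh_t(y-\alpha_td)$ has value $(P+w_t)(d-(T-t)/a_t)$. Its left slope there is $-\Lambda$, and its right slope is at least $(P+w_t)/a_t\ge\Lambda$. Hence, for a constant $C_t$,
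$$Q_t(y,d)\ge C_t+w_td+\varepsilon d^2+\Lambda|y-y_t^*(d)|,$$
with equality at $y=y_t^*(d)$.

Let $q$ be the total quantity ordered before period $m$. Inventory stays positive through the end of period $m-1$, so these orders add at least $\Lambda q$ to the cost. Put
$$e_t=y_t-y_t^*(d_t),\qquad W=q+(d_T-d_m)+\sum_{t\ge m}|e_t|.$$
Note that $\sum_{t\ge m}w_td_t=\mu d_m+\Lambda(d_T-d_m)$. After a policy-independent constant is removed, the cost $Z$ therefore satisfies
$$Z\ge E\Big\{\mu d_m+\Lambda W+\sum_{t\ge m}k_t\delta(y_t-x_t)\Big\}.\tag{8}$$
When $W\equiv0$, the two sides differ by at most $T\varepsilon$.

Call the event $\alpha_{m-1}>0$, which has probability $\pi$, a *surge*. Then
$$x_m=\begin{cases}N-\eta+q,&\text{without a surge},\\ N-\eta+q-(a_m+1)/2,&\text{after a surge}.\end{cases}$$
Let $\mathcal E$ be the event $\alpha_{m-1}=\dots=\alpha_T=0$. Its probability is at least $1-T/N$.

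*A good policy.* Take $q=0$. From period $m$ on, use the constant $d=1/2$ after a surge and $d=1$ otherwise, and set $y_t=y_t^*(d)$. This is feasible because $y_m^*(d)>x_m$, the level $y_t^*(d)$ is nondecreasing in $t$, and demand is nonnegative.

This policy has $W\equiv0$. Since $y_t^*(1)=N$ for every $t$, it places no order after period $m$ on $\mathcal E$. Thus
$$Z\le\mu(1-\pi/2)+k_m+KT/N+T\varepsilon.\tag{9}$$

*Single-target policies.* No random demand occurs before period $m-1$, so $q$ and $S_m$ are constants. By the choice of $\mu$,
$$\mu=\mu(1-\pi/2)+K.$$
We claim that, for large $\Lambda$, every single-target policy satisfies
$$Z\ge\mu-\mu\eta-KT/N.\tag{10}$$

We may assume $Z\le\mu$. There are finitely many demand scenarios, and their probabilities do not depend on $\Lambda$. So for large $\Lambda$, (8) forces
$$W<\eta/(a_m+1)\quad\text{in every scenario}.\tag{11}$$

We use the identity
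$$a_m(1-d_m)=N-y_m+e_m.\tag{12}$$
By (11) and (12), $y_m\ge N-\eta$ implies $d_m\ge1-\eta$. This always holds when there is no surge. After a surge, (12) and $d_m\ge1/2$ give
$$y_m\ge N-a_m/2-|e_m|>x_m,$$
so the policy orders and $y_m=S_m$.

*Case 1: the policy orders in period $m$ when there is no surge.* Then $S_m>N-\eta$, so $d_m\ge1-\eta$ in every scenario. By (8), $Z\ge\mu(1-\eta)$, which proves (10).

*Case 2: it does not.* On $\mathcal E$ we have $y_m=N-\eta+q$. By (11) and (12),
$$a_m(1-d_m)\ge\eta-W>a_mW,$$
so $1-d_m>W$.

Suppose that on $\mathcal E$ there is no order in some period $t>m$. Then $y_t=y_{t-1}$. Since $a_{t-1}=a_t+1$ and $d_t\ge d_{t-1}$,
$$e_{t-1}-e_t=a_{t-1}(1-d_{t-1})-a_t(1-d_t)\ge1-d_{t-1}.$$
It follows that $W\ge(1-d_{t-1})+(d_T-d_m)\ge1-d_m$, a contradiction.

So on $\mathcal E$ the policy pays all of $k_{m+1},\dots,k_T$. By (8),
$$Z\ge\mu\big[(1-\pi)(1-\eta)+\pi/2\big]+(1-T/N)K,$$
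which again proves (10).

Subtracting (9) from (10), the loss is at least
$$K-k_m-\mu\eta-2KT/N-T\varepsilon.$$
Choose $N$ large, then $\eta$ and $\varepsilon$ small, and finally $\Lambda$ large. ∎
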